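\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}

\begin{document}

\title{Proximal Dogleg Majorization with Anchored Extrapolation:
Linear Convergence for Sparse Regularized Quadratic Optimization
without a KL Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of a convex quadratic function plus a nonconvex regularizer with an inexpensive proximal operator. The convergence rate of the proximal dogleg method with extrapolation (PDOME) of Zhao, Wang, Ding and Peng depends on an unknown Kurdyka--\L{}ojasiewicz (KL) exponent and can be sublinear. We remove the sublinear regime for sparse penalties by changing the extrapolation rule. The new rule tests four additional points on the line through the current iterate and an earlier one, and needs no additional proximal step or matrix inversion. For $\ell_q$-regularized least squares with $0\le q<1$, the entire sequence converges R-linearly for all data and all starting points. For $0<q<1$, the rate is explicit and all but $O(\log(1/\epsilon))$ iterations are $\epsilon$-stationary, with constants independent of the dimension and of the small eigenvalues of the Hessian. With bounded iterates, a restarted version converges R-linearly for the logarithmic, exponential and transformed $\ell_1$ penalties. This includes degenerate minimizers at which PDOME is no faster than $1/k$. For general regularizers, the KL guarantees are retained.
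\end{abstract}

\section{Introduction}
We consider the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}Q(x):=s(x)+r(x),
\end{equation}
where $s$ is quadratic with Hessian $\M\succcurlyeq0$, the function $r:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $Q$ is bounded below. We assume that the sets $\prox_{\tau r}(p):=\arg\min_x\{r(x)+\frac1{2\tau}\|x-p\|^2\}$, $\tau>0$, are nonempty and that an element is easy to compute. The leading application is sparse recovery, where $s(x)=\frac12\|Ax-b\|^2$ and $r$ is a concave penalty such as $\ell_0$, $\ell_{1/2}$ or the log-sum penalty.

\begin{table}[h]
\centering
\caption{Guarantees for \eqref{eq:P}. The third column records whether a method uses second-order information on the penalty.}
\label{tab:methods}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
\textbf{Algorithm}&\textbf{Penalty}&\textbf{Curvature of $r$}&\textbf{Main hypothesis}&\textbf{Guarantee}\\
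\midrule
PG \cite{HLMY}&$\ell_q$, $0<q<1$&No&Limit is a local minimizer&Linear\\
PSNP \cite{ZXWP}&$\ell_q$, $0\le q<1$&Yes&Second-order sufficiency&Quadratic\\
Ge--He--He \cite{GHH}&$\ell_q$, $0<q<1$&Yes&Suitable starting point&$\epsilon$-KKT point in $O(\log\frac1\epsilon)$ steps\\
PDOME \cite{ZWDP,ZWYP}&General&No&KL exponent, step ratio, mismatch&Finite, linear or sublinear\\
\textbf{Algorithm \ref{alg:1}}&$\ell_q$, $0\le q<1$&No&None&Linear\\
\textbf{Algorithm \ref{alg:2}}&Log, exp, transformed $\ell_1$&No&Bounded iterates&Linear\\
\bottomrule
\end{tabular}}
\end{table}

The basic method for \eqref{eq:P} is the proximal gradient (PG) method. It is usually analyzed through the KL inequality \cite{AB,ABS,FGP}, as are its extrapolated variants \cite{LL,LZLV}, and the resulting rate is linear only for favorable exponents. Such exponents are known for piecewise quadratic penalties \cite{LP} and for $\ell_0$ \cite{WPB}, with data-dependent constants. For $\ell_q$ with $0<q<1$, Hu, Li, Meng and Yang \cite{HLMY} prove linear convergence when the limit is a local minimizer. Without a hypothesis of this kind, convergence can be sublinear.

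Newton-type methods work on the current support. They are quadratically convergent under second-order sufficiency \cite{ZXWP}, and a recent subspace cubic Newton method converges and identifies the support without a nondegeneracy condition \cite{XTY}. The result closest to ours is due to Ge, He and He \cite{GHH}. Their algorithm for the $\ell_q$ problem branches on the local convexity, concavity and sparsity at the current point, and finds an $\epsilon$-KKT point in $O(\log(1/\epsilon))$ iterations from certain starting points.

The proximal dogleg opportunistic majorization (PDOM) method of Zhou and Dai \cite{ZD} inverts only the constant matrix $\M$, and accesses $r$ through its values and its proximal operator. Zhao, Wang, Ding and Peng \cite{ZWDP} add extrapolation to obtain PDOME. Their main theorem \cite[Theorem 3.6]{ZWDP} gives convergence of the entire sequence with a finite, linear or sublinear rate, according to the KL exponent. It requires a momentum coefficient $\zeta<\frac{1-\gamma}{2-\gamma}$, where $\gamma\in(0,1)$ damps the dogleg step, and a sign test in the line search. Its proof also uses a bound on the ratio of consecutive steps and the vanishing of a gradient mismatch term. The Bregman extension \cite{ZWYP} keeps the ratio condition and a bound on the mismatch.

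We propose anchored PDOME (aPDOME), which keeps the dogleg step and the safeguard step and chooses the extrapolated point differently. Table \ref{tab:methods} compares it with earlier work. Our contributions are the following.
\begin{itemize}
\item For a class of penalties with a discontinuous thresholding rule, we prove R-linear convergence with an explicit rate and a global $O(\log(1/\epsilon))$ bound (Theorem \ref{thm:main}). No KL property, restricted eigenvalue condition or hypothesis on the limit is used. The class contains $\ell_0$ and $\ell_{1/2}$, the two penalties tested in \cite{ZWDP}.
\item A restarted version converges R-linearly for the logarithmic, exponential and transformed $\ell_1$ penalties, with arbitrary parameters (Theorem \ref{thm:analytic}). Neither strict complementarity nor second-order sufficiency is needed.
\item A change of the algorithm is necessary, since PDOME is sublinear on instances of both classes (Proposition \ref{prop:slow}). For general $r$, aPDOME keeps the KL guarantees, for every $\zeta\ge0$ and without the auxiliary conditions above (Theorem \ref{thm:KL}).
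\end{itemize}

Two ideas come from earlier work. The first is that weak curvature of an $\ell_q$ objective can be traded for a fixed decrease. We owe it to \cite{GHH}, and we do not claim the logarithmic order for $\ell_q$ as new in itself. The second is that slow progress certifies a failure of strong convexity, as in Carmon, Duchi, Hinder and Sidford \cite{CDHS}. The new point is that one stored iterate and four function values can replace every curvature computation, even when dogleg and momentum steps are interleaved. This is what gives a dimension-free rate for the entire sequence from any starting point.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:main} presents the algorithms and their analysis, Section \ref{sec:app} treats specific problems, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $\sgn x\in\{-1,0,1\}^n$ for its sign vector. The limiting subdifferential \cite{RW} is denoted by $\partial$, and $x$ is critical if $0\in\partial Q(x)$. Throughout, $L_s>0$ is an upper bound for $\lambda_{\max}(\M)$, and
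\[
\eta\in(0,1/L_s),\qquad\gamma\in(0,1),\qquad\nu:=\min\{1-\gamma,\,1-\eta L_s\}.
\]

\begin{definition}[KL property \cite{ABS}]
The function $Q$ has the KL property at $\bar x\in\dom\partial Q$ if there are $c>0$ and a continuous concave function $\psi:[0,c)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,c)$, such that
\begin{equation}\label{eq:KL}
\psi'(Q(x)-Q(\bar x))\dist(0,\partial Q(x))\ge1
\end{equation}
for all $x$ near $\bar x$ with $0<Q(x)-Q(\bar x)<c$. As in \cite[Theorem 3.6]{ZWDP}, we say that the exponent is $\theta\in(0,1]$ if $\psi$ can be taken proportional to $t^\theta$.
\end{definition}

\begin{lemma}[Uniformized KL property {\cite[Lemma 6]{BST}}]\label{lem:unif}
Suppose that $Q$ is constant on a compact set and has the KL property at each of its points. Then \eqref{eq:KL} holds with one pair $(c,\psi)$ on a neighborhood of that set.
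\end{lemma}

We also use the gradient inequality of \L{}ojasiewicz \cite{Loj}. If $f$ is real analytic near $\bar w$, there are $C>0$ and $\beta\in(0,1)$ such that
\begin{equation}\label{eq:Loj}
|f(w)-f(\bar w)|^\beta\le C\|\nabla f(w)\|\quad\text{for all $w$ near $\bar w$.}
\end{equation}

\subsection{The Proximal Gradient Safeguard}
Let $T(y):=\prox_{\eta r}(y-\eta\nabla s(y))$. The following estimates are standard.

\begin{lemma}\label{lem:PG}
If $y\in\dom r$ and $v\in T(y)$, then $Q(v)\le Q(y)-\frac\nu{2\eta}\|v-y\|^2$. Moreover, $\xi:=(\eta^{-1}I-\M)(y-v)$ belongs to $\partial Q(v)$, and $\|\xi\|\le\|v-y\|/\eta$.
\end{lemma}
\begin{proof}
Comparing $v$ with $y$ in the proximal problem gives
\[
r(v)+\langle\nabla s(y),v-y\rangle+\tfrac1{2\eta}\|v-y\|^2\le r(y).
\]
Adding $s(v)\le s(y)+\langle\nabla s(y),v-y\rangle+\frac{L_s}2\|v-y\|^2$ proves the first claim. The others follow from the optimality condition for $v$ and from $0\preccurlyeq\eta^{-1}I-\M\preccurlyeq\eta^{-1}I$.
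\end{proof}

\subsection{The Dogleg Step}\label{sec:dogleg}
We recall the step of \cite{ZD,ZWDP}. Fix a symmetric matrix $\mathbf P\succcurlyeq\eta I$. The intended choices are $\M^{-1}$ and $(\M+\iota I)^{-1}$ with $0<\iota\le1/\eta-L_s$. For $g=\nabla s(y)\ne0$ and $\mu\in[1,2]$, put
\[
d(\mu):=-\big[(2-\mu)\eta I+(\mu-1)\mathbf P\big]g,\qquad
\eta_\mu:=-\frac{\|d(\mu)\|^2}{\langle g,d(\mu)\rangle},\qquad
g_\mu:=-\frac{d(\mu)}{\eta_\mu}.
\]
The number $\eta_\mu$ is a weighted mean of the eigenvalues of the matrix in brackets, so $\eta\le\eta_\mu\le\|\mathbf P\|$.

A \emph{PDOM step from $y$} produces two points $v$ and $x^+$. It takes $v\in T(y)$. It then runs through a finite list of values of $\mu$, for instance $1+2^{-i}$ with $0\le i\le i_{\max}$, until a point $z\in\prox_{\gamma\eta_\mu r}(y+\gamma d(\mu))$ passes the majorization test
\begin{equation}\label{eq:OM}
s(z)\le s(y)+\langle g_\mu,z-y\rangle+\tfrac1{2\eta_\mu}\|z-y\|^2.
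\end{equation}
If such a point is found and $Q(z)\le Q(v)$, then $x^+=z$. In all other cases, including $g=0$, we set $x^+=v$.

\begin{lemma}\label{lem:dog}
Let $y\in\dom r$. Then $Q(x^+)\le Q(v)$, and there is $\tau\in[\gamma\eta,\|\mathbf P\|]$ such that $x^+$ lies in the range of $\prox_{\tau r}$ and $Q(x^+)\le Q(y)-\frac\nu{2\tau}\|x^+-y\|^2$.
\end{lemma}
\begin{proof}
If $x^+=v$, take $\tau=\eta$ and use Lemma \ref{lem:PG}. Otherwise take $\tau=\gamma\eta_\mu$. The definition of $z$ gives $r(z)+\langle g_\mu,z-y\rangle+\frac1{2\tau}\|z-y\|^2\le r(y)$, and it remains to add \eqref{eq:OM}.
\end{proof}

\section{Main Results}\label{sec:main}
We begin with the structure of sparse penalties on which the new extrapolation rule relies.
\begin{description}
\item[$\mathbf A_1$ (Penalty).] We have $s(x)=\frac12\|Ax-b\|^2$ and $r(x)=\sum_i\phi(|x_i|)$, where $\phi:[0,\infty)\to[0,\infty)$ and $\phi(0)=0$. On $(0,\infty)$, the function $\phi$ is $C^4$ with $\phi'\ge0$, $\phi''\le0$ and $\phi^{(4)}\le0$.
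\end{description}
A jump at the origin is allowed. For $\lambda,c>0$, examples are
\begin{equation}\label{eq:examples}
\lambda t^q\ \ (0\le q\le1,\ 0^0:=0),\qquad\lambda\log(1+t/c),\qquad\lambda(1-e^{-t/c}),\qquad\frac{\lambda t}{c+t}.
\end{equation}
For $t>0$, define
\[
\chi(t):=\phi(t)-t\phi'(t),\qquad\Gamma(t):=2\phi(t)-\phi(2t)+t^2\phi''(t).
\]
The second assumption makes the thresholding rule discontinuous. It also restricts a parameter $\omega>0$ of the algorithm.
\begin{description}
\item[$\mathbf A_2$ (Threshold).] There is $\ell>0$ such that $\chi(t)>\frac{t^2}{2\gamma\eta}$ for $0<t<\ell$, and $\omega\le\Gamma(\ell)/8$.
\end{description}
Under $\mathbf A_1$, let $G(x)$ and $H(x)$ be the gradient and the Hessian of $Q$ with respect to the nonzero coordinates of $x$, padded with zeros. On the support of $v$, the vector $\xi$ of Lemma \ref{lem:PG} agrees with $G(v)$. Hence
\begin{equation}\label{eq:G}
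\|G(v)\|\le\|v-y\|/\eta\qquad\text{for }v\in T(y).
\end{equation}

\begin{lemma}\label{lem:phi}
Under $\mathbf A_1$, the functions $\chi$ and $\Gamma$ are nonnegative and nondecreasing. For $t>0$ and $|h|\le t$,
\begin{equation}\label{eq:second}
\phi(t+h)+\phi(t-h)-2\phi(t)\le\phi''(t)h^2,
\end{equation}
and the two sides differ by $\Gamma(t)$ when $|h|=t$.
\end{lemma}
\begin{proof}
Concavity gives $\chi(t)\ge\phi(0+)\ge0$ and $\chi'(t)=-t\phi''(t)\ge0$. For $|h|<t$, inequality \eqref{eq:second} is Taylor's formula with $\phi^{(4)}\le0$. Letting $h\uparrow t$ gives $\Gamma(t)\ge\phi(0+)\ge0$. The case $|h|=t$ now follows from $\phi(0)=0$ and the definition of $\Gamma$. Finally, Taylor's formula for $\phi'$ gives
\[
\Gamma'(t)=-2\big[\phi'(2t)-\phi'(t)-t\phi''(t)-\tfrac{t^2}2\phi'''(t)\big]\ge0.\qedhere
\]
\end{proof}

The next lemma is a form of the familiar lower bound on nonzero entries \cite{CXY,ZLX}. Its second inequality is uniform in the step size, which matters because dogleg step sizes can be very large.

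\begin{lemma}\label{lem:jump}
Assume $\mathbf A_1$ and $\mathbf A_2$. If $\tau\ge\gamma\eta$, $x\in\prox_{\tau r}(p)$ and $x_i\ne0$, then
\[
|x_i|\ge\ell\qquad\text{and}\qquad\frac{x_i^2}{2\tau}\ge\chi(\ell)\ge\frac{\ell^2}{2\eta}.
\]
\end{lemma}
\begin{proof}
By symmetry, let $t=x_i>0$. Stationarity gives $p_i=t+\tau\phi'(t)$, and comparison with the value $0$ gives $\phi(t)+(t^2-2tp_i)/(2\tau)\le0$. Together these yield $\chi(t)\le t^2/(2\tau)\le t^2/(2\gamma\eta)$. By $\mathbf A_2$ we have $t\ge\ell$, and therefore $t^2/(2\tau)\ge\chi(t)\ge\chi(\ell)$. The last inequality of the lemma follows from $\mathbf A_2$ by continuity.
\end{proof}

For $x,h\in\R^n$, define the ratio test
\[
\bar t(x,h):=\min\{|x_i|/|h_i|:h_i\ne0\},\qquad\bar t(x,0):=0.
\]
Every entry of $x\pm\bar t(x,h)h$ is zero or has the sign of the corresponding entry of $x$. The following lemma is the key estimate. If four such points fail to give a fixed decrease, then $Q$ is strongly convex along a whole segment, with a modulus that does not involve $A$.

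\begin{lemma}\label{lem:key}
Assume $\mathbf A_1$ and $\mathbf A_2$. Let $a$ and $x$ have the same sign vector, norms at most $B>0$, and nonzero entries of modulus at least $\ell$. Put $h=x-a$, and suppose that
\[
Q\big(u\pm\bar t(u,h)h\big)\ge Q(u)-2\omega\qquad\text{for $u\in\{a,x\}$ and both signs.}
\]
Then $Q(a)-Q(x)\le\dfrac{B^2}{\Gamma(\ell)}\|G(a)\|^2$.
\end{lemma}
\begin{proof}
We may assume $h\ne0$. Let $u\in\{a,x\}$ and $p=\bar t(u,h)h$. Since $h$ is supported in the support of $u$, the vector $p$ is a positive multiple of $h$. Moreover, $|p_i|\le|u_i|$ for all $i$, with equality at some index where $|u_i|\ge\ell$. The second difference of $s$ equals $p^T\M p$. Summing \eqref{eq:second} over the support and using the monotonicity of $\Gamma$, we obtain
\[
-4\omega\le Q(u+p)+Q(u-p)-2Q(u)\le p^TH(u)p-\Gamma(\ell).
\]
Thus $p^TH(u)p\ge\Gamma(\ell)/2$. Since $\|p\|\le B$, it follows that
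\[
h^TH(u)h\ge\sigma\|h\|^2\quad\text{for }u\in\{a,x\},\qquad\sigma:=\frac{\Gamma(\ell)}{2B^2}.
\]
The sign vector is constant on the segment $[a,x]$, and $\phi''$ is concave. Hence $t\mapsto h^TH(a+th)h$ is concave on $[0,1]$, and it is at least $\sigma\|h\|^2$ throughout. Taylor's formula gives
\[
Q(a)-Q(x)\le-\langle G(a),h\rangle-\frac\sigma2\|h\|^2\le\frac{\|G(a)\|^2}{2\sigma}.\qedhere
\]
\end{proof}

\subsection{Algorithm Development}
Algorithm \ref{alg:1} stores an earlier safeguard point $v^j$, called the anchor, and tests the four points of Lemma \ref{lem:key} with $a=v^j$ and $x=x^k$. It is defined for every instance of \eqref{eq:P}.

\begin{algorithm}[H]
\caption{aPDOME: PDOM with anchored extrapolation}\label{alg:1}
\DontPrintSemicolon
\KwIn{$x^0=y^0\in\dom r$, $\mathbf P$, $\eta\in(0,1/L_s)$, $\gamma\in(0,1)$, $\zeta\ge0$, $\delta>0$, $\omega>0$.}
\For{$k=1,2,\dots$}{
\textbf{1.} Let $(v^k,x^k)$ be the output $(v,x^+)$ of a PDOM step from $y^{k-1}$, and put $\rho_k=\|v^k-y^{k-1}\|$.\;
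\textbf{2.} If $k\ge2$ and $\sgn x^k=\sgn v^j$, put $h=x^k-v^j$ and let $w$ minimize $Q$ over the four points $x^k\pm\bar t(x^k,h)h$ and $v^j\pm\bar t(v^j,h)h$. If $Q(w)\le Q(x^k)-\omega$, set $y^k=w$ (a \emph{long step}).\;
\textbf{3.} If no long step was taken, put $\zeta_k=\min\{\zeta,\frac12\bar t(x^k,x^k-x^{k-1})\}$ and $w=x^k+\zeta_k(x^k-x^{k-1})$. Set $y^k=w$ if $Q(w)\le Q(x^k)-\delta\|w-x^k\|^2$, and $y^k=x^k$ otherwise.\;
\textbf{4.} Call $k$ a \emph{reset} if $k=1$, or a long step was taken, or $\sgn x^k\ne\sgn v^j$, or $Q(x^k)\le Q(v^j)-\omega$. If $k$ is a reset or $\rho_k\le\rho_j/2$, set $j\leftarrow k$ and call $k$ an \emph{anchor index}.\;
}
\end{algorithm}

\begin{remark}
The trial points in Steps 2 and 3 are affine combinations of $x^k$, $x^{k-1}$ and $v^j$, whose products with $\M$ are available from the evaluations of $Q$. These steps cost $O(n)$ operations and five values of $r$. The list of values of $\mu$ may be empty. In that case the method is of first order, and all our theorems still apply.
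\end{remark}

A penalty with a continuous thresholding rule does not satisfy $\mathbf A_2$. For such a penalty we create a jump by passing to $Q_\alpha:=Q+\alpha\|\cdot\|_0$, and we adjust $\alpha$ when it obstructs progress on $Q$. A proximal point for $r+\alpha\|\cdot\|_0$ is found by comparing each entry of a proximal point for $r$ with zero.

\begin{algorithm}[H]
\caption{Restarted aPDOME}\label{alg:2}
\DontPrintSemicolon
\KwIn{$x^0$, $\alpha>0$, and $\mathbf P,\eta,\gamma,\zeta,\delta$ as in Algorithm \ref{alg:1}.}
\textbf{1.} Run Algorithm \ref{alg:1} on $Q_\alpha$ from $x^0$, with $\omega=\alpha/8$.\;
\textbf{2.} After each of its iterations, take $p^k\in T(v^k)$, where $T$ refers to the original penalty $r$, and put $E=Q(v^k)-Q(p^k)$.\;
\textbf{3.} If $E>\rho_k$, end the current run, set $x^0\leftarrow p^k$ and $\alpha\leftarrow E/(2n)$, and return to Step 1.\;
\end{algorithm}

\subsection{Convergence and Convergence Rate Analysis}
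We first analyze Algorithm \ref{alg:1} for general $r$. Put $D_k:=Q(x^{k-1})-Q(x^k)$. By construction and by Lemmas \ref{lem:PG} and \ref{lem:dog},
\begin{gather}
Q(x^k)\le Q(v^k)\le Q(y^{k-1})\le Q(x^{k-1}),\qquad\dist(0,\partial Q(v^k))\le\rho_k/\eta,\label{eq:chain}\\
D_k\ge\frac\nu{2\eta}\rho_k^2,\qquad D_k\ge\frac\nu{2\tau_k}\|x^k-y^{k-1}\|^2,\label{eq:dec}
\end{gather}
where $\tau_k\in[\gamma\eta,\|\mathbf P\|]$ is the step size that produced $x^k$.

\begin{lemma}\label{lem:cluster}
The values $Q(x^k)$ decrease to a limit $Q^\star$, and there is $C_0>0$ such that
\begin{equation}\label{eq:step}
\|x^k-x^{k-1}\|+\|x^k-v^k\|\le C_0\sqrt{D_k}\quad\text{for all large }k.
\end{equation}
Every cluster point $x^\star$ of $\{x^k\}$ satisfies $Q(x^\star)=Q^\star$, $x^\star\in T(x^\star)$ and $0\in\partial Q(x^\star)$.
\end{lemma}
\begin{proof}
Since $Q$ is bounded below, $\sum_kD_k<\infty$ and only finitely many long steps occur. After the last one, $\delta\|y^{k-1}-x^{k-1}\|^2\le D_k$. Together with \eqref{eq:dec}, this gives \eqref{eq:step}.

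Let $x^k\to x^\star$ along a subsequence. Then $x^\star\in\dom r$, and $v^k$ and $y^{k-1}$ tend to $x^\star$ along the same subsequence. For every $u$,
\[
r(v^k)+\langle\nabla s(y^{k-1}),v^k-u\rangle+\tfrac1{2\eta}\rho_k^2\le r(u)+\tfrac1{2\eta}\|u-y^{k-1}\|^2.
\]
Taking $u=x^\star$ and using lower semicontinuity gives $r(v^k)\to r(x^\star)$, so $Q(x^\star)=Q^\star$ by \eqref{eq:chain}. Passing to the limit for arbitrary $u$ gives $x^\star\in T(x^\star)$. Criticality follows from Lemma \ref{lem:PG}.
\end{proof}

The first theorem shows that the new rule loses nothing for general $r$. Its proof is the standard argument of \cite{AB,FGP}, with the KL inequality applied at an auxiliary point as in \cite{BOPR}. A superlinear regime is stated for PDOM in \cite{ZD}.

\begin{theorem}\label{thm:KL}
Suppose that the sequence $\{x^k\}$ of Algorithm \ref{alg:1} is bounded and that $Q$ has the KL property at its cluster points. Then $\{x^k\}$ has finite length and converges to a critical point $x^\star$. If the exponent at $x^\star$ is $\theta$ and $R_k:=Q(x^k)-Q(x^\star)$, then $\|x^k-x^\star\|=O(R_k^{\min\{\theta,1/2\}})$, and the following hold.
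\begin{itemize}
\item[(i)] If $\theta=1$, the sequence is eventually constant.
\item[(ii)] If $\frac12<\theta<1$, then $R_k=O(R_{k-1}^{1/(2-2\theta)})$. If $\theta=\frac12$, then $R_k\to0$ linearly.
\item[(iii)] If $0<\theta<\frac12$, then $R_k=O(k^{-1/(1-2\theta)})$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $R_k=Q(x^k)-Q^\star$. If some $R_k$ vanishes, the sequence is eventually constant by \eqref{eq:step}. Otherwise, Lemmas \ref{lem:unif} and \ref{lem:cluster} allow us to apply \eqref{eq:KL} at $v^k$ for large $k$. Since $\psi'$ is nonincreasing, \eqref{eq:chain} and \eqref{eq:dec} give $C_1>0$ such that
\begin{equation}\label{eq:KLk}
C_1\sqrt{D_k}\,\psi'(R_k)\ge1.
\end{equation}
Concavity yields $D_{k+1}\le C_1\sqrt{D_k}\,[\psi(R_k)-\psi(R_{k+1})]$, and hence
\[
2\sqrt{D_{k+1}}\le\sqrt{D_k}+C_1[\psi(R_k)-\psi(R_{k+1})].
\]
Summation gives $\sum_{i>k}\sqrt{D_i}\le2\sqrt{R_k}+C_1\psi(R_k)$. With \eqref{eq:step}, this proves finite length. Taking $\psi$ proportional to $t^\theta$ near the limit gives the bound on $\|x^k-x^\star\|$.

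For this $\psi$, inequality \eqref{eq:KLk} reads $R_k^{2-2\theta}\le C_2(R_{k-1}-R_k)$. This is impossible for large $k$ if $\theta=1$, and it gives (ii) directly. For (iii), put $\beta=1-2\theta$. If $R_k\ge R_{k-1}/2$, then
\[
R_k^{-\beta}-R_{k-1}^{-\beta}\ge\beta R_{k-1}^{-1-\beta}D_k\ge\beta2^{-1-\beta}/C_2.
\]
Otherwise, the same difference is at least $(2^\beta-1)R_0^{-\beta}$. Thus $R_k^{-\beta}$ grows at least linearly in $k$.
\end{proof}

We now turn to sparse penalties. If $Q(x^0)=0$, then $x^0$ is already optimal under $\mathbf A_1$, so we exclude this case. Define
\[
F:=Q(x^0),\qquad\omega_0:=\min\Big\{\omega,\frac{\nu\ell^2}{8\eta}\Big\},\qquad N:=\frac F{\omega_0}.
\]
Since $Q\ge0$, we have $\sum_kD_k\le F$. Call $k\ge2$ \emph{regular} if $\sgn x^{k-1}=\sgn v^k=\sgn x^k$. All other indices, including $k=1$, are \emph{irregular}.

\begin{lemma}\label{lem:count}
Under $\mathbf A_1$ and $\mathbf A_2$, at most $2N$ indices $k\ge2$ are irregular, and there are at most $7N+2$ resets.
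\end{lemma}
\begin{proof}
Lemma \ref{lem:jump} applies to $x^k$ and $v^k$ for every $k\ge1$.

First let $k\ge2$ and $\sgn v^k\ne\sgn x^{k-1}$. If $y^{k-1}$ came from a long step, then $D_k\ge\omega$. If not, $y^{k-1}$ has the sign vector of $x^{k-1}$, and its nonzero entries have modulus at least $\ell/2$. Then $\rho_k\ge\ell/2$, so $D_k\ge\nu\ell^2/(8\eta)$ by \eqref{eq:dec}. In both cases $D_k\ge\omega_0$, so there are at most $N$ such indices.

Next, for $k\ge2$, let $e_k$ be the number of coordinates with $x_i^k\ne0$ and $\sgn x_i^k\ne\sgn x_i^{k-1}$. The entry $y_i^{k-1}$ is zero or has the sign of $x_i^{k-1}$. Hence $|x_i^k-y_i^{k-1}|\ge|x_i^k|$ at each of these coordinates. By \eqref{eq:dec} and Lemma \ref{lem:jump},
\[
D_k\ge e_k\frac{\nu\ell^2}{2\eta}\ge4\omega_0e_k,\qquad\text{so}\qquad\sum_{k\ge2}e_k\le\frac N4.
\]
Also $\|x^1\|_0\le F/\phi(\ell)\le N/4$, because $\phi(\ell)\ge\chi(\ell)\ge4\omega_0$. At iteration $k$, the support gains at most $e_k$ elements. If $e_k=0$ and $\sgn x^k\ne\sgn x^{k-1}$, it shrinks strictly, and this can happen at most $\|x^1\|_0+\sum_ke_k\le N/2$ times. Thus $\sgn x^k\ne\sgn x^{k-1}$ for at most $3N/4$ indices $k\ge2$. This proves the first claim.

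To each reset $k\ge2$, attach the interval $[j,k]$, where $j$ is the preceding anchor index. Every index lies in at most two of these intervals, and the index $1$ lies in at most one. If $\sgn x^k\ne\sgn v^j$, then $[j,k]$ contains an irregular index. This accounts for at most $4N+1$ resets. If $Q(x^k)\le Q(v^j)-\omega$, then $\sum_{i=j}^kD_i\ge\omega$ by \eqref{eq:chain}. This accounts for at most $2N$ resets. Adding at most $N$ long steps and the reset $k=1$ gives $7N+2$.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume $\mathbf A_1$ and $\mathbf A_2$. Let Algorithm \ref{alg:1} be run with any $\zeta\ge0$ and $\delta>0$, and suppose that $\|x^k\|\le B$ and $\|v^k\|\le B$ for all $k\ge1$, where $B>0$. Put
\[
\kappa:=1+\frac{8B^2}{\nu\eta\,\Gamma(\ell)}.
\]
\begin{itemize}
\item[(i)] The sequence $\{x^k\}$ has finite length and converges to a critical point $x^\star\in T(x^\star)$, with
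\[
\|x^k-x^\star\|=O(2^{-k/\kappa}),\qquad Q(x^k)-Q(x^\star)=O(4^{-k/\kappa}).
\]
\item[(ii)] For every $\epsilon>0$, the inequalities $\dist(0,\partial Q(v^k))\le\rho_k/\eta\le\epsilon$ hold for all $k\ge1$, with at most
\[
(7N+2)\,\kappa\,\bigg\lceil\log_2\max\Big\{1,\frac1\epsilon\sqrt{\frac{2\kappa F}{\nu\eta}}\Big\}\bigg\rceil
\]
exceptions.
\end{itemize}
\end{theorem}
\begin{proof}
Let $k$ be an index that is not a reset, and let $j<k$ be the preceding anchor index. Then $\sgn x^k=\sgn v^j$, and the values of $Q$ at the four trial points exceed $Q(x^k)-\omega$, which in turn exceeds $Q(v^j)-2\omega$. By Lemma \ref{lem:jump}, the remaining hypotheses of Lemma \ref{lem:key} hold for $a=v^j$ and $x=x^k$. Using \eqref{eq:chain} and \eqref{eq:G}, we obtain
\begin{equation}\label{eq:budget}
\sum_{i=j+1}^kD_i\le Q(v^j)-Q(x^k)\le\frac{B^2\rho_j^2}{\eta^2\Gamma(\ell)}=\frac{\nu(\kappa-1)}{8\eta}\rho_j^2.
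\end{equation}

Define a \emph{block} to be an anchor index $j$ together with the indices that follow it before the next anchor index. Let $k>j$ belong to this block. Then $k$ is not a reset, and $\rho_i>\rho_j/2$ for $j<i\le k$. By \eqref{eq:dec} and \eqref{eq:budget},
\[
\frac{k-j}4\rho_j^2<\sum_{i=j+1}^k\rho_i^2\le\frac{\kappa-1}4\rho_j^2.
\]
This forces $\rho_j>0$ and $k-j<\kappa-1$. Consequently, every block has fewer than $\kappa$ elements, and $\rho_k\le\sqrt\kappa\,\rho_j$ throughout the block of $j$.

Now let $j_0$ be a reset, and let $j_1<j_2<\cdots$ be the anchor indices after $j_0$ and before the next reset, if there is one. Step 4 and \eqref{eq:dec} give
\begin{equation}\label{eq:halve}
\rho_{j_i}\le2^{-i}\rho_{j_0}\le2^{-i}\sqrt{2\eta F/\nu}.
\end{equation}

(i) Take $j_0$ to be the last reset, which exists by Lemma \ref{lem:count}. If $j_i<k\le j_{i+1}$, then $k-j_0<(i+1)\kappa$, and \eqref{eq:budget} holds with $j=j_i$. Together with \eqref{eq:halve}, this gives $D_k=O(4^{-k/\kappa})$. By \eqref{eq:step}, $\|x^k-x^{k-1}\|=O(2^{-k/\kappa})$. Summing both estimates over the tail and applying Lemma \ref{lem:cluster} proves (i).

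(ii) By \eqref{eq:halve}, the block of $j_i$ can contain an index with $\rho_k>\eta\epsilon$ only if $2^i<\epsilon^{-1}\sqrt{2\kappa F/(\nu\eta)}$. For each reset, the number of such $i\ge0$ is the rounded logarithm in the statement. There are at most $7N+2$ resets, and each block has fewer than $\kappa$ elements. The bound on the subdifferential is \eqref{eq:chain}.
\end{proof}

\begin{remark}
Once convergence is known, the proof of (i) can be repeated on a tail of the sequence. In the asymptotic rate, $B$ may therefore be any number larger than $\|x^\star\|$. The prefactors in (i) depend on the run, because the time of the last reset is not bounded. Part (ii) has no hidden constants.
\end{remark}

The last theorem removes $\mathbf A_2$. It applies to the last three penalties in \eqref{eq:examples}, for all $\lambda,c>0$.

\begin{theorem}\label{thm:analytic}
Assume $\mathbf A_1$, and let $\phi$ extend analytically to an open interval containing $[0,\infty)$. Suppose that the points $v^k$ of all runs of Algorithm \ref{alg:2} form a bounded set. This is automatic if $\phi$ is unbounded or $A$ has full column rank. Then there are finitely many restarts. In the last run, $x^k$ converges R-linearly to a critical point $x^\star$ of the original function $Q$, and $Q(x^k)$ converges R-linearly to $Q(x^\star)$.
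\end{theorem}
\begin{proof}
Adding $\alpha$ to $\phi$ on $(0,\infty)$ preserves $\mathbf A_1$ and $G$, and it adds $\alpha$ to both $\chi$ and $\Gamma$. By Lemma \ref{lem:phi}, the function $Q_\alpha$ satisfies $\mathbf A_2$ with $\ell=\sqrt{2\gamma\eta\alpha}$ and $\omega=\alpha/8$.

Let $w_i$, $p_i$ and $E_i$ be the values of $v^k$, $p^k$ and $E$ at the end of the $i$th run. The restart test and \eqref{eq:G} give $E_i>\eta\|G(w_i)\|$. The next run starts at $p_i$ with $\alpha=E_i/(2n)$, so each of its safeguard points $v$ satisfies
\begin{equation}\label{eq:stage}
Q(v)\le Q_\alpha(v)\le Q_\alpha(p_i)\le Q(p_i)+E_i/2=Q(w_i)-E_i/2.
\end{equation}
In the first run, $Q(v^k)\le Q_\alpha(x^0)$. Thus all safeguard points lie in one level set of $Q$, which proves the assertion about boundedness.

Suppose that there are infinitely many restarts. By \eqref{eq:stage}, $Q(w_i)$ decreases strictly to a limit $\bar Q$, and
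\begin{equation}\label{eq:gap}
Q(w_i)-\bar Q\ge\frac{E_i}2>\frac\eta2\|G(w_i)\|.
\end{equation}
Pass to a subsequence on which $w_i\to\bar w$ and the sign vector $\varsigma$ of $w_i$ is constant. Its support $S$ is nonempty, because the points $w_i$ are distinct. On the subspace of vectors supported in $S$, the function
\[
f(x):=s(x)+\sum_{l\in S}\phi(\varsigma_lx_l)
\]
is analytic near $\bar w$, where $\phi$ denotes the analytic extension. It satisfies $f(w_i)=Q(w_i)$, $\nabla f(w_i)=G(w_i)$ and $f(\bar w)=\bar Q$. By \eqref{eq:Loj} and \eqref{eq:gap},
\[
(Q(w_i)-\bar Q)^\beta\le\frac{2C}\eta(Q(w_i)-\bar Q)
\]
for large $i$ in the subsequence. This is impossible, since $\beta<1$ and $0<Q(w_i)-\bar Q\to0$.

In the last run, $\{x^k\}$ is bounded by \eqref{eq:step}. Theorem \ref{thm:main} shows that $x^k\to x^\star$ R-linearly, and \eqref{eq:step} gives $v^k\to x^\star$. The values converge R-linearly because $Q$ is locally Lipschitz. Since the restart test always fails, Lemma \ref{lem:PG} gives
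\[
\frac\nu{2\eta}\|p^k-v^k\|^2\le Q(v^k)-Q(p^k)\le\rho_k\to0.
\]
Hence $p^k\to x^\star$ and $\dist(0,\partial Q(p^k))\to0$. As $Q$ is continuous, $0\in\partial Q(x^\star)$.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Nonconvex Sparse Recovery and Approximation}
The two test problems of \cite{ZWDP} are the cases $q=0$ and $q=\frac12$ of
\begin{equation}\label{eq:lq}
\min_{x\in\R^n}\ \frac12\|Ax-b\|^2+\lambda\sum_{i=1}^n|x_i|^q,\qquad\lambda>0,\quad0\le q<1.
\end{equation}

\begin{corollary}\label{cor:lq}
Put $\ell=(2\lambda\gamma\eta(1-q))^{1/(2-q)}$ and $\omega=\lambda(1-q)^2\ell^q/8$. For every $A$, $b$ and $x^0$, the iterates of Algorithm \ref{alg:1} on \eqref{eq:lq} are bounded, and Theorem \ref{thm:main} applies. With $K:=F/(\lambda\ell^q)$, its constants satisfy
\[
N\le\frac{8K}{\nu\gamma(1-q)^2},\qquad\kappa\le1+\frac{16}{\nu(1-q)}\Big(\frac B\ell\Big)^2.
\]
For $q>0$, one may take $B=\ell K^{1/q}$.
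\end{corollary}
\begin{proof}
Here $\chi(t)=\lambda(1-q)t^q$. Since $2^q\le1+q$,
\[
\Gamma(t)=\lambda\big(2-2^q-q(1-q)\big)t^q\ge\lambda(1-q)^2t^q.
\]
Thus $\mathbf A_2$ holds. The identity $\lambda(1-q)\ell^q=\ell^2/(2\gamma\eta)$ gives $\eta\Gamma(\ell)\ge(1-q)\ell^2/2$ and $\omega_0\ge\nu\gamma\omega$, which yield the two estimates. For $q>0$, every $x$ with $Q(x)\le F$ satisfies $\|x\|^q\le\sum_i|x_i|^q\le F/\lambda$. This gives the stated value of $B$.

It remains to prove boundedness for $q=0$. Lemma \ref{lem:count} does not use boundedness, so $x^k$ and $v^k$ have one common support $S$ for all large $k$. Let $s_S$ be the minimum of $s$ over vectors supported in $S$. On this subspace, $s$ is a convex quadratic that is bounded below. Hence $s(v^k)-s_S\le C\|G(v^k)\|^2$ for some $C$. By \eqref{eq:G}, \eqref{eq:chain} and \eqref{eq:dec},
\[
s(x^k)-s_S\le C'D_k=C'\big(s(x^{k-1})-s(x^k)\big)
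\]
for large $k$. Therefore $D_k\to0$ geometrically, and both sequences converge by \eqref{eq:step}.
\end{proof}

For fixed $q\in(0,1)$, $\gamma$ and $\eta L_s$, the factor in front of the logarithm in Theorem \ref{thm:main}(ii) is therefore $O((1+K)^{1+2/q})$. The data $A$ and $b$ enter only through $L_s$ and $Q(x^0)$.

\begin{remark}
For the $\ell_1$, capped-$\ell_1$, SCAD and MCP penalties, $Q$ is continuous and is a minimum of finitely many sums of a quadratic and a polyhedral function. Such functions have KL exponent $\frac12$ \cite[Section 5.2]{LP}. Theorem \ref{thm:KL} thus gives linear convergence of bounded iterates for these penalties as well.
\end{remark}

\subsection{Instances on Which PDOME Is Sublinear}
Consider the univariate problems
\[
\text{(a)}\ \ Q(x)=\tfrac12(x-1)^2+\log(1+|x|),\ \ \bar x=0;\qquad
\text{(b)}\ \ Q(x)=\tfrac12(x-3)^2+4|x|^{1/2},\ \ \bar x=1.
\]
Here $\M=\mathbf P=L_s=1$. PDOME computes $x^{k+1}$ from $y^k=x^k+\zeta(x^k-x^{k-1})$, with $x^{-1}=x^0$. Its admissible momentum coefficients all lie below $\frac12$.

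\begin{proposition}\label{prop:slow}
Let $0\le\zeta\le\frac12$. Let $\gamma,\eta\in(0,1)$ in case (a), and $\gamma,\eta\in(0,\frac14]$ in case (b). There is $C>0$ such that, whenever $0<x^0-\bar x\le1/(10C)$, the iterates of PDOME converge to $\bar x$ and satisfy
\[
x^k-\bar x\ge\big((x^0-\bar x)^{-1}+Ck\big)^{-1}\qquad\text{for all }k\ge0.
\]
\end{proposition}
\begin{proof}
In one dimension, $g_\mu=g$ and $\eta\le\eta_\mu\le1$. Whichever candidate is selected, $x^{k+1}$ is therefore a PG step from $y^k$ with a step size $\tau\in[\gamma\eta,\bar\tau]$, where $\bar\tau=\max\{\gamma,\eta\}$. Equivalently, it minimizes $Q(x)+(x-y^k)^2/(2\beta_k)$, where $\beta_k=\tau/(1-\tau)$. Put $C=4\bar\tau/(1-\bar\tau)$, so that $\gamma\eta\le\beta_k\le C/4$. In both cases,
\begin{equation}\label{eq:flat}
0<Q'(\bar x+u)\le u^2\quad(u>0),\qquad Q(x)+\frac{(x-\bar x)^2}{2\beta_k}\ge Q(\bar x)\quad(x\in\R).
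\end{equation}
Indeed, in (a), $Q$ is convex with minimizer $0$, and $Q'(u)=u^2/(1+u)$. In (b), $Q'(1+u)=u-2+2(1+u)^{-1/2}\in(0,\frac34u^2]$ and $\beta_k\le\frac13$. Moreover,
\[
Q(t^2)+\tfrac32(t^2-1)^2-Q(1)=2t(t-1)^2(t+2)\ge0\qquad(t\ge0),
\]
and replacing $t^2$ by $-t^2$ does not decrease the left side.

If $y^k>\bar x$, then \eqref{eq:flat} shows that no $x<\bar x$ is better than $\bar x$ in the subproblem, and that the right derivative of the subproblem at $\bar x$ is negative. Hence $x^{k+1}>\bar x$ and $x^{k+1}+\beta_kQ'(x^{k+1})=y^k$.

Put $u_k=x^k-\bar x$ and $\Delta_k=u_{k-1}-u_k$. We show by induction that $0<u_k\le u_0$ and $0\le\Delta_k\le Cu_k^2$. This is true for $k=0$. If it is true for $k$, then $y^k-\bar x=u_k-\zeta\Delta_k\in(0,u_k]$. Thus $0<u_{k+1}\le u_k$, and
\[
\Delta_{k+1}=\zeta\Delta_k+\beta_kQ'(x^{k+1})\le\tfrac34Cu_k^2.
\]
It follows that $u_{k+1}\ge0.9u_k$, and hence $\Delta_{k+1}\le Cu_{k+1}^2$. This completes the induction. Now $1/u_{k+1}-1/u_k=\Delta_{k+1}/(u_ku_{k+1})\le C$, which gives the lower bound. Finally, $\Delta_k\to0$ implies $Q'(x^k)\to0$, so $u_k\to0$ by \eqref{eq:flat}.
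\end{proof}

On (b), Algorithm \ref{alg:1} converges linearly by Corollary \ref{cor:lq}. On (a), the global minimizer $\bar x$ is the only critical point. By Theorem \ref{thm:analytic}, Algorithm \ref{alg:2} converges linearly to the same point that PDOME approaches sublinearly.

\section{Conclusion}\label{sec:con}
Anchored extrapolation removes the sublinear regime from the convergence theorem of PDOME for a broad class of sparse penalties, at a cost of $O(n)$ operations and five penalty values per iteration. For $\ell_q$ regularization with $0<q<1$, it also gives an explicit dimension-free rate and a global logarithmic bound. The limit is critical, but we do not claim that it is a local minimizer. The constants are worst-case bounds, and we have not studied practical performance. It remains open whether the dependence on $\kappa$ can be reduced to $\sqrt\kappa$, and whether the number of restarts of Algorithm \ref{alg:2} admits an explicit bound.

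\end{document}
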